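\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\dn}{dn}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Obstructions to exact digital observers\\ for chaotic and generic polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

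\begin{document}
\maketitle

\begin{abstract}
We ask whether the state of a polynomial differential equation on a compact invariant set can be estimated from periodic samples, with zero asymptotic error, by a digital observer. By this we mean a time-invariant recursion of any finite order that is definable in the real exponential field. It may use exact arithmetic, tests, exponentials, logarithms, root finding and global optimization. We prove that, for all but countably many sampling periods, the answer is negative in two situations. If the flow has positive entropy, one output is never enough, and the number of outputs must be at least the sum of the stable and unstable dimensions of any ergodic measure. For almost every vector field of degree and dimension at least two that has a nonstationary limit solution, one needs as many outputs as states. The latter also holds on the Lorenz attractor. The lower bound on the error is uniform over all sensors and all tunings of a given observer. For semialgebraic observers and small periods, it is at least a power of the period. In contrast, the undamped cubic Duffing oscillator has an exact digital observer with one output at all small periods.
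\end{abstract}

\section{Introduction}

\subsection{Context}

Most plants evolve in continuous time, and most observers run on a computer. The usual way to connect them is to discretize either the model or a continuous-time observer. For nonlinear plants this gives \emph{practical} convergence: the guaranteed asymptotic error is small with the sampling period, but it is not zero \cite{AN,DK}. Recent guarantees for recurrent neural observers are also of practical type \cite{ABBPW}. Exact convergence is known when the observer can evaluate the exact flow map \cite{MG}, or can integrate a differential equation exactly between samples \cite{KaK}.

The original method of Luenberger \cite{Lu}, extended to nonlinear systems in \cite{KK,AP}, seems to avoid integration, since the observer is a linear filter followed by a static map. L.~Brivadis, V.~Andrieu and U.~Serres \cite{BAS} proved that such an observer exists on compact sets for sufficiently regular discrete-time systems that are reversible and backward distinguishable. They also showed, on a discretized linear oscillator, that a continuous-time design leaves a persistent error which a discrete-time design removes. In that experiment, however, the plant is itself the Euler model. Their existence theorem applies to a truly sampled nonlinear plant as well, but it then provides a static map that is only known to be continuous. This raises the following question. \emph{Can the persistent error be removed, for the true plant, by some observer that applies a fixed finite formula at each sample?}

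It is not enough to note that the flow has no algebraic expression. An observer receives exact measurements at each step and has as much memory as its designer wishes, so it may never need the flow. Section~\ref{secduf} gives a nonlinear oscillator with a transcendental flow whose state is recovered exactly from six samples, by arithmetic operations and one square root.

We show that this behavior is exceptional. Consider a polynomial system on a compact invariant set, and the finite-order time-invariant observers of Definition~\ref{defdig}. For all but countably many sampling periods, the following holds.
\begin{itemize}
\item If the flow has positive entropy, no such observer converges from a single output. More precisely, the number of outputs is at least $\lceil\delta^s\rceil+\lceil\delta^u\rceil$, where $\delta^s$ and $\delta^u$ are the stable and unstable dimensions of any ergodic measure (Theorem~\ref{thchaos}).
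\item If the vector field is generic, has degree and dimension at least two, and has a nonstationary limit solution such as a cycle, no such observer converges from fewer outputs than states (Theorem~\ref{thgen}). The same is true on the Lorenz attractor (Proposition~\ref{proplor}).
\end{itemize}
In these cases practical convergence is the best that this class of observers can achieve, however observable the plant may be.

We know of no earlier obstruction that covers observers of arbitrary order and structure. The closest statement in spirit is the theorem of Z.~Ge and J.~Marsden \cite{GM} on integrators that preserve both energy and symplectic form. Our proofs borrow from several sources. The combination of A.~Wilkie's theorem \cite{Wi} with J.~Ax's method \cite{Ax} was used by R.~Bianconi \cite{Bi} to prove that certain functions are not definable. The idea that mixing restricts the algebraic relations between solutions appears in the work of R.~Jaoui \cite{Ja1}. Theorem~\ref{thchaos} uses multiple recurrence \cite{Fu,FKO} and the theory of F.~Ledrappier and L.-S.~Young \cite{LY}. Theorem~\ref{thgen} uses the main theorem of the preprint \cite{Ja2}, on which Theorem~\ref{thchaos} and Proposition~\ref{proplor} do not depend.

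Section~\ref{secps} defines digital observers and reduces the problem to a dimension estimate. That estimate is proved in Section~\ref{secres}, first for chaotic and then for generic systems. Section~\ref{secex} treats the Lorenz, van der Pol and Duffing equations.

The Euclidean norm is written $|\cdot|$, and a vector field is identified with the derivation that it defines.

\subsection{Problem statement}\label{secps}

Let $F:\R^n\to\R^n$ be polynomial, with flow $\Phi_t$, and let $\X$ be a compact set such that $\Phi_t(\X)=\X$ for all $t\in\R$. For a sampling period $\tau>0$, the plant is
\begin{equation}\label{syst}
\dot x=F(x),\qquad y_k=h(x(k\tau))\in\R^p .
\end{equation}
No assumption is made on $h$.

A subset of $\R^N$ is \emph{definable} if it is described by a first-order formula in real variables that uses real constants, $+$, $\times$, $<$ and $\exp$. It is \emph{semialgebraic} if $\exp$ is not needed. A map is definable if its graph is. We use the following facts \cite{Wi,vdD,DM}.
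\begin{itemize}
\item[(D1)] Definable sets have a dimension, which is the largest dimension of a submanifold that they contain. Closures and images under definable maps are definable, and these operations do not increase the dimension.
\item[(D2)] Every definable subset of $\R^N$ is the projection on the first $N$ coordinates of a set $\{w\in\R^\ell : Q(w_1,\dots,w_\ell,e^{w_1},\dots,e^{w_\ell})=0\}$, where $Q$ is a real polynomial.
\item[(D3)] Allowing also restrictions of analytic functions to compact boxes gives a larger class, denoted $\R_{\rm an,exp}$. In this class, subsets of $\R$ are finite unions of points and intervals, surjections have right inverses, and maps on open sets are analytic on a dense open subset.
\end{itemize}

\begin{definition}\label{defdig}
A \emph{digital observer} of order $m$ with $p$ inputs is a system
\begin{equation}\label{obs}
\xi_{k+1}=\phi(\xi_k,y_k),\qquad \hat x_k=\psi(\xi_k,y_k),
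\end{equation}
where $\phi:\R^m\times\R^p\to\R^m$ and $\psi:\R^m\times\R^p\to\R^n$ are definable. It is \emph{arithmetic} if they are semialgebraic. Its \emph{bias} is
\begin{equation}\label{bias}
b(\tau)=\sup_{x\in\X}b(x,\tau),\qquad
b(x,\tau)=\inf_{\xi_0,\ (y_k)}\ \limsup_{k\to+\infty}|\hat x_k-\Phi_{k\tau}(x)|,
\end{equation}
where the infimum is over all $\xi_0\in\R^m$ and all sequences $(y_k)$ in $\R^p$.
\end{definition}

The maps $\phi$ and $\psi$ may be discontinuous, and $\xi_k$ may be unbounded. The class contains explicit and implicit Runge--Kutta or multistep discretizations of extended Kalman filters and high-gain observers for polynomial models. It contains moving horizon estimators based on such schemes, with exact global minimization. It also contains Luenberger observers with a neural decoder, and recurrent networks, with ReLU, sigmoid or $\tanh$ units.

If \eqref{obs}, fed by the output of \eqref{syst}, converges for all initial states in $\X$, then $b(\tau)=0$. A positive bias excludes much more than this, because \eqref{bias} lets the inputs be chosen with knowledge of the whole solution. Moreover, gains, weights and the period itself can be stored in constant components of $\xi$. A lower bound on $b(\tau)$ then holds uniformly over all their values.

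We call $x:\R\to\X$ a \emph{limit solution} if it solves $\dot x=F(x)$ and $x(0)$ lies in the $\omega$-limit set of some $x^*\in\X$. For $j\geq1$, define the analytic map
\begin{equation}\label{gamma}
\gamma_j(s,t)=\big(x(s),x(s+t),\dots,x(s+(j-1)t)\big)\in\R^{nj},\qquad (s,t)\in\R^2 .
\end{equation}

\begin{definition}
A solution has \emph{rank at least $r$} if, for every $j\geq1$ and every nonempty open set $U\subset\R^2$, each definable set containing $\gamma_j(U)$ has dimension at least $rj$.
\end{definition}

\begin{theorem}\label{thbias}
Assume that some limit solution has rank at least $r$, and let $p<r$.
\begin{enumerate}
\item For each digital observer with $p$ inputs, $b$ has only finitely many zeros in each bounded interval of periods.
\item For each arithmetic observer with $p$ inputs, there exist $c>0$ and an integer $q$ such that $b(\tau)\geq c\tau^q$ for all small $\tau>0$.
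\item There is a countable set of periods outside which every digital observer with $p$ inputs, of any order, has a positive bias.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $j$ such that $m+pj<rj$. Let $W\subset\R^{nj}$ be the closure of the image of the definable map
\[
(\xi_0,y_0,\dots,y_{j-1})\longmapsto(\hat x_0,\dots,\hat x_{j-1}).
\]
By (D1), $\dim W<rj$. Since \eqref{obs} is time-invariant, every block of $j$ consecutive estimates belongs to $W$.

Fix $s\in\R$ and $\tau>0$. There are times $t_l\to+\infty$ such that $\Phi_{t_l}(x^*)\to x(s)$. Write $t_l=k_l\tau+u_l$ with $k_l$ an integer and $u_l\in[0,\tau]$, and extract a subsequence along which $u_l\to u$. Then $\Phi_{k_l\tau}(\Phi_u(x^*))\to x(s)$. The blocks of $j$ samples of this solution that start at the times $k_l$ therefore tend to $\gamma_j(s,\tau)$. Hence
\begin{equation}\label{eqdist}
\sqrt j\;b(\tau)\geq\dist(\gamma_j(s,\tau),W),\qquad\forall s\in\R .
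\end{equation}

For $\tau_0>0$, the set of $t\in[0,\tau_0]$ such that $\gamma_j([0,1]\times\{t\})\subset W$ belongs to $\R_{\rm an,exp}$. It contains no interval, because $\dim W<rj$. By (D3) it is finite, and item 1 follows from \eqref{eqdist}.

If the observer is arithmetic, $W$ is semialgebraic. It then lies in a real algebraic set $\{P=0\}$ of the same dimension. By the rank assumption, there is an $s$ such that the analytic function $t\mapsto P(\gamma_j(s,t))$ is not identically zero. Its modulus is at least a constant times $t^q$ for some $q$ and all small $t>0$. As $P$ is Lipschitz on bounded sets and vanishes on $W$, item 2 follows from \eqref{eqdist}.

Finally, only countably many observers can be defined without real constants. Every digital observer is obtained from one of them by fixing the values of some constant components of $\xi$, which can only increase the bias. Item 3 thus follows from item 1.
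\end{proof}

It remains to find solutions of large rank.

\section{Results and comments}\label{secres}

\subsection{Elimination of the exponentials}

Fix a solution $x:\R\to\X$ and an integer $j$. Set $N=nj$ and $\gamma=\gamma_j$, and write the points of $\C^N$ as $z=(z_0,\dots,z_{j-1})$ with $z_i\in\C^n$. Define
\[
G(z)=(F(z_0),\dots,F(z_{j-1})),\qquad
\tilde G(z)=(0,F(z_1),\dots,(j-1)F(z_{j-1})).
\]
Then
\begin{equation}\label{twofields}
\partial_s\gamma=G(\gamma),\qquad\partial_t\gamma=\tilde G(\gamma).
\end{equation}
Let $V\subset\C^N$ be the Zariski closure of $\gamma(\R^2)$. Since $\gamma$ is analytic, $V$ is irreducible and is also the Zariski closure of $\gamma(U)$ for every nonempty open set $U$. The field $G$ is tangent to $V$. It defines a derivation of the function field $L=\C(V)$, which extends uniquely to the algebraic closure $\bar L$.

We write $\Omega_{K/k}$ for the space of K\"ahler differentials of a field extension $K/k$. A derivation $\partial$ of $K$ over $k$ acts on it by the Lie derivative, $\partial(a\,\dd a')=(\partial a)\,\dd a'+a\,\dd(\partial a')$. An \emph{invariant form} is a closed form $\eta\in\Omega_{\bar L/\C}$ whose Lie derivative along $G$ is zero. In other words, it is a closed $1$-form on $V$, with algebraic and possibly multivalued coefficients, that is preserved by the flow of $G$. Let $\kappa$ be the largest number of invariant forms that are linearly independent over $\bar L$.

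\begin{theorem}\label{thexp}
If a definable set $W$ contains $\gamma(U)$ for some nonempty open set $U$, then
\[
\dim W\geq\dim V-\kappa .
\]
\end{theorem}

We need the following lemma of J.~Ax \cite{Ax}, in the form given by M.~Rosenlicht \cite[Proposition~4]{Ro}.

\begin{lemma}\label{lemax}
Let $L\subset K$ be fields of characteristic zero, and let $\beta_1,\dots,\beta_k\in L$ be linearly independent over $\Q$. Let $u_1,\dots,u_k\in K\setminus\{0\}$ and $g\in K$. If $\sum_l\beta_l\,\dd u_l/u_l=\dd g$ in $\Omega_{K/L}$, then $u_1,\dots,u_k$ and $g$ are algebraic over $L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thexp}]
By (D2), $W=\pi(Y)$, where $Y=\{w\in\R^\ell:Q(w,e^w)=0\}$ and $\pi(w)=(w_1,\dots,w_N)$. By (D3), after shrinking $U$ to a disc, there is an analytic map $w:U\to Y$ such that $\pi\circ w=\gamma$. Put $v_i=e^{w_i}$. Let $K$ be the fraction field of the ring of complex-valued real-analytic functions on $U$. We have
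\[
L=\C(w_1,\dots,w_N)\subset M:=\C(w,v)\subset K .
\]
In characteristic zero, linear independence of differentials over $\C$ does not depend on the field in which they are considered. In $\Omega_{K/\C}$, set $\omega_i=\dd v_i/v_i-\dd w_i$ and
\[
A={\rm span}_K(\omega_1,\dots,\omega_\ell),\qquad
D={\rm span}_K(\dd w_1,\dots,\dd w_N).
\]
Then $\dim D=\dim V$. Let $\rho=\dim A$ and $\rho'=\dim(A+D)-\rho$, so that
\begin{equation}\label{eqinter}
\dim(A\cap D)=\dim V-\rho' .
\end{equation}

\emph{Step 1: $\dim W\geq\rho'$.} Let $B\subset\C^{2\ell}$ be the Zariski closure of $(w,v)(U)$. It is irreducible and defined over $\R$, its function field is $M$, and $Q$ vanishes on it. By Zariski density, there is a point $a\in(w,v)(U)$ at which $B$ is smooth and the two families of forms $(\omega_i)$ and $(\omega_i,\dd w_1,\dots,\dd w_N)$ on $B$ have their generic ranks $\rho$ and $\rho+\rho'$. Near $a$, the real points of $B$ form a manifold of dimension $\dim B$. On this manifold, the map $(\log v_i-w_i)_{i\leq\ell}$ has differential $(\omega_i)$, hence constant rank $\rho$. Its zero set is thus a submanifold through $a$, with tangent space $\bigcap_i\ker\omega_i$. On this submanifold, $w\in Y$ and the map $\pi(w)$ has rank $\rho'$. So $W$ contains a manifold of dimension $\rho'$.

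\emph{Step 2: $\dim(A\cap D)\leq\kappa$.} Let $\partial$ be one of the derivations $\partial_s,\partial_t$ of $K$. We have $\partial\omega_i=\dd(\partial v_i/v_i-\partial w_i)=0$. By \eqref{twofields}, $\partial L\subset L$, so $\partial D\subset D$. Hence $A\cap D$ is stable under $\partial$. Choose a basis of $A$ among the $\omega_i$, and take the basis of $A\cap D$ that is in reduced echelon form with respect to it. If $\eta$ is one of its vectors, then $\partial\eta$ belongs to $A\cap D$ and has zero pivot coordinates, so $\partial\eta=0$. The coordinates of $\eta$ are therefore killed by both $\partial_s$ and $\partial_t$. This means that $\eta=\sum_ic_i\omega_i$ with $c_i\in\C$.

Let $(\beta_l)$ be a $\mathbb Z$-basis of the additive group generated by the $c_i$. Then
\[
\eta=\sum_l\beta_l\frac{\dd u_l}{u_l}-\dd g ,
\]
where the $u_l$ are products of integer powers of the $v_i$, and $g=\sum_ic_iw_i$. Since $\eta\in D$, its image in $\Omega_{K/L}$ is zero. By Lemma~\ref{lemax}, the $u_l$ and $g$ are algebraic over $L$. So $\eta$ is a closed form over a finite extension of $L$. On that extension $\partial_s$ coincides with $G$, so $\eta$ is an invariant form. Thus $A\cap D$ has a basis of invariant forms.

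The two steps and \eqref{eqinter} give the result.
\end{proof}

An \emph{invariant hypersurface} of a polynomial vector field $G$ on $\C^N$ is the zero set of a nonconstant polynomial $P$ that divides $GP$. Its irreducible components are then invariant too.

\begin{lemma}\label{lemforms}
If $V=\C^N$ and $G$ has no invariant hypersurface, then $\kappa=0$.
\end{lemma}

\begin{proof}
Let $\eta$ be an invariant form, with coefficient vector $a\in\bar L^N$. Let $Z\subset\C^N\times\C^N$ be the irreducible variety with generic point $(z,a)$. Invariance of $\eta$ means that $Z$ is invariant under
\begin{equation}\label{eqlift}
\dot z=G(z),\qquad \dot a=-G'(z)^{\top}a .
\end{equation}
There is a polynomial $P\neq0$ such that the first projection $Z\to\C^N$ is a finite unbranched holomorphic covering over $\{P\neq0\}$. Since \eqref{eqlift} is linear in $a$, its local flow is defined on entire fibers. The covering property therefore extends to every point whose local orbit under $G$ meets $\{P\neq0\}$. The remaining points form the proper invariant algebraic set
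\[
\Sigma=\{z:(G^kP)(z)=0\text{ for all }k\geq0\}.
\]
By assumption, $\Sigma$ has codimension at least two, so $\C^N\setminus\Sigma$ is simply connected. The part of $Z$ above it is connected, because $Z$ is irreducible. Hence the covering has one sheet. So $a$ is rational and has no pole outside $\Sigma$, which forces it to be polynomial.

As $\eta$ is closed, $\eta=\dd Q$ for a polynomial $Q$, and invariance says that $GQ$ is constant. This constant is zero, since $s\mapsto\gamma(s,0)$ is a bounded solution of $G$. If $Q$ were not constant, $\{Q=0\}$ would be an invariant hypersurface. Thus $\eta=0$.
\end{proof}

\subsection{Chaotic systems}

\begin{assumption}\label{hypent}
The flow has an ergodic invariant probability measure $\mu$ on $\X$ with positive entropy.
\end{assumption}

By the variational principle, such a measure exists exactly when the flow has positive topological entropy on $\X$. No uniform hyperbolicity and no mixing are assumed.

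The map $\Phi_t$ is ergodic for all but countably many $t$ \cite{PS}. A linear change of time does not affect the rank, so we may suppose that $f=\Phi_1$ is ergodic. After cutting off $F$ far from $\X$, we may regard $f$ as a smooth diffeomorphism of a sphere. Let $E^s(x)$ and $E^u(x)$ be the sums of the Oseledets spaces with negative and positive exponents. They are tangent to the stable and unstable manifolds. Let $\PP$ be the Pinsker $\sigma$-algebra of $f$, that is, its largest factor with zero entropy. It is preserved by the whole flow, which commutes with $f$. We use four classical results. The first two also hold with ``stable'' in place of ``unstable''.
\begin{itemize}
\item[(E1)] Up to null sets, the elements of $\PP$ are unions of unstable manifolds \cite[Part~I, Theorem~B]{LY}.
\item[(E2)] There is a measurable partition subordinate to the unstable manifolds. Its conditional measures have the same pointwise dimension $\delta^u$ almost everywhere, and $\delta^u>0$ when the entropy is positive \cite[Part~II]{LY}. In particular, almost all of them vanish on sets of Hausdorff dimension less than $\delta^u$.
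\item[(E3)] If $\mu(B)>0$, then $\liminf_{H\to\infty}\frac1H\sum_{k=0}^{H-1}\mu\big(\bigcap_{i=0}^{j-1}f^{-ik}B\big)>0$ \cite{Fu}.
\item[(E4)] If $f$ is weakly mixing relative to a factor $\mathcal B$, then for all bounded measurable $g_0,\dots,g_{j-1}$,
\[
\lim_{H\to\infty}\frac1H\sum_{k=0}^{H-1}\int\Big(\prod_i g_i\circ f^{ik}-\prod_i\mathbb E(g_i|\mathcal B)\circ f^{ik}\Big)\dd\mu=0
\]
\cite[Section~8]{FKO}. This applies to $\mathcal B=\PP$. Indeed, an extension that is not relatively weakly mixing contains a nontrivial isometric extension, and isometric extensions add no entropy \cite{Gl}.
\end{itemize}

\begin{theorem}\label{thchaos}
Let Assumption~\ref{hypent} hold, and set $r=\lceil\delta^s\rceil+\lceil\delta^u\rceil\geq2$. The solution issued from $\mu$-almost every point is a limit solution of rank at least $r$. Hence the conclusions of Theorem~\ref{thbias} hold for all $p<r$, and in particular for $p=1$.
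\end{theorem}

The idea is to let the period $t$ in \eqref{gamma} be very large, which does not change $V$. The $j$ samples can then be moved independently along stable and unstable directions without leaving $V$. Invariant forms must vanish on all these directions. The next two lemmas make the first point precise.

Let $\mu_x$ be the conditional measures of $\mu$ with respect to $\PP$, and let $S(x)=\supp\mu_x$. We have $x\in S(x)$ almost everywhere. A \emph{limit direction} of a set $S$ at $x$ is a limit of vectors $(x_l-x)/|x_l-x|$ with $x_l\in S\setminus\{x\}$ and $x_l\to x$.

\begin{lemma}\label{lemdir}
For $\mu$-almost every $x$, the set $S(x)$ has $\lceil\delta^u\rceil$ linearly independent limit directions at $x$ in $E^u(x)$, and $\lceil\delta^s\rceil$ in $E^s(x)$.
\end{lemma}

\begin{proof}
By symmetry, we only treat $E^u$. Let $C$ be a typical atom of the partition in (E2), with conditional measure $\nu$, and let $A=C\cap\supp\nu$. By (E1), the closed set $S(x)$ is the same for $\nu$-almost all $x$. It has full $\nu$-measure, so it contains $A$.

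Let $k=\lceil\delta^u\rceil-1$. For $x\in A$, consider the limit directions of $A$ at $x$ given by sequences that converge within the unstable manifold. They are tangent to that manifold. Let $A'$ be the set of $x\in A$ where they span a space of dimension at most $k$. For $x\in A'$, some $k\times n$ matrix $\Pi$ with rational entries is injective on this span. By compactness of the unit sphere, there is an integer $l$ such that
\[
|\Pi(x'-x)|\geq|x'-x|/l
\]
for all $x'\in A$ within distance $1/l$ of $x$ in the unstable manifold. There are countably many pairs $(\Pi,l)$. So $A'$ is a countable union of sets that are bi-Lipschitz equivalent to subsets of $\R^k$. Its Hausdorff dimension is at most $k<\delta^u$, and $\nu(A')=0$ by (E2).
\end{proof}

Let $\Psi_t(x)=(x,\Phi_t(x),\dots,\Phi_{(j-1)t}(x))$. Let $\lambda$ be a weak limit point, as the integer $H$ tends to infinity, of the probability measures
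\[
\lambda_H=\frac1H\int_0^H(\Psi_t)_*\mu\;\dd t
\]
on $\X^j$. All these measures are invariant under the flow of $G$, and all their marginals equal $\mu$.

\begin{lemma}\label{lemjoin}
The support of $\lambda$ is the closure of $\{\Psi_t(x):x\in\supp\mu,\ t\in\R\}$. For $\lambda$-almost every $z$, it contains $S(z_0)\times\dots\times S(z_{j-1})$.
\end{lemma}

\begin{proof}
The support is clearly contained in that closure. For the converse, let $\Theta_u$ be the flow of $\tilde G$. Since $\Theta_u\circ\Psi_t=\Psi_{t+u}$, the measure $\lambda$ is invariant under $\Theta_u$. So it is enough to show that $(x,\dots,x)\in\supp\lambda$ for $x\in\supp\mu$. Let $B$ be a closed ball centered at $x$. Choose a smaller concentric ball $B'$ and $\varepsilon\in(0,1)$ such that $\Phi_u(B'\cap\X)\subset B$ for $0\leq u\leq j\varepsilon$. Keeping only the times $t\in[k,k+\varepsilon]$ gives
\[
\lambda_H(B^j)\geq\frac\varepsilon H\sum_{k=0}^{H-1}\mu\Big(\bigcap_{i=0}^{j-1}f^{-ik}B'\Big).
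\]
As $B^j$ is closed, (E3) yields $\lambda(B^j)>0$. This proves the first claim.

Let $g_0,\dots,g_{j-1}$ be continuous on $\X$, and set $\bar g_i(x)=\int g_i\,\dd\mu_x$. For $u\in[0,1]$, the conditional expectation of $g_i\circ\Phi_{iu}$ on $\PP$ is $\bar g_i\circ\Phi_{iu}$. Applying (E4) to these functions and integrating in $u$, we get
\[
\lim_{H\to\infty}\int\Big(\prod_ig_i(z_i)-\prod_i\bar g_i(z_i)\Big)\dd\lambda_H(z)=0 .
\]
Each $\bar g_i$ is a limit in $L^1(\mu)$ of uniformly bounded continuous functions, and the marginals of $\lambda_H$ and $\lambda$ equal $\mu$. We may therefore pass to the weak limit in both terms. This gives
\begin{equation}\label{eqrel}
\lambda=\int\mu_{z_0}\otimes\dots\otimes\mu_{z_{j-1}}\;\dd\lambda(z).
\end{equation}
Almost all of these product measures are thus carried by $\supp\lambda$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thchaos}]
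By ergodicity, almost every point belongs to $\supp\mu$ and has $\supp\mu$ as its $\omega$-limit set. The solution issued from such a point is a limit solution. Fix $j$. By Lemma~\ref{lemjoin}, $\gamma(\R^2)$ is dense in $\supp\lambda$, so $V$ is the Zariski closure of $\supp\lambda$. By Theorem~\ref{thexp}, it suffices to prove that
\begin{equation}\label{eqgoal}
\dim V-\kappa\geq rj .
\end{equation}

Let $\eta_1,\dots,\eta_\kappa$ be independent invariant forms, defined over a finite Galois extension of $L$. Their Galois conjugates are invariant too. There is a nonempty smooth Zariski open set $V^\circ\subset V$ over which this extension defines an unbranched covering, all the conjugates are regular, and $\eta_1,\dots,\eta_\kappa$ are pointwise independent. For $z\in V^\circ$, let $\mathcal N(z)\subset T_zV$ be the common kernel of all the branches of all the $\eta_i$. Then
\begin{equation}\label{eqker}
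\dim\mathcal N(z)\leq\dim V-\kappa .
\end{equation}

The set $V^\circ$ is open in $V$ and meets $\supp\lambda$, so $\lambda(V^\circ)>0$. Let $\Phi^G_t$ be the flow of $G$. We can choose $z\in V^\circ\cap\X^j$ with three properties, each of full $\lambda$-measure:
\begin{itemize}
\item $z$ is recurrent for $\Phi^G_t$ in both time directions;
\item the second claim of Lemma~\ref{lemjoin} holds at $z$;
\item each $z_i$ belongs to $S(z_i)$ and satisfies Lemma~\ref{lemdir}.
\end{itemize}

Replacing one component $z_i$ by any point of $S(z_i)$ gives a point of $V$. Hence each direction provided by Lemma~\ref{lemdir}, placed in the $i$-th component and completed by zeros, belongs to $T_zV$. This gives $rj$ linearly independent vectors $\zeta\in T_zV$. For each of them, $\zeta(t):=(\Phi^G_t)'(z)\zeta$ tends to zero as $t\to+\infty$ or as $t\to-\infty$.

We claim that these vectors lie in $\mathcal N(z)$. Let $R$ be an elementary symmetric function, of positive degree, of the conjugates of some $\eta_i$. It is Galois invariant, hence a rational function on the tangent bundle of $V$, and it is regular above $z$. So we can write it as $R(z',\zeta')=R_1(z',\zeta')/R_2(z')$, where $R_1,R_2$ are polynomials, $R_2(z)\neq0$, and $R_1$ is homogeneous of positive degree in $\zeta'$. Since the conjugates are invariant,
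\[
R_1\big(\Phi^G_t(z),\zeta(t)\big)=R(z,\zeta)\,R_2\big(\Phi^G_t(z)\big)
\]
for small $t$. Both sides are analytic, so this holds for all real $t$. Let $t$ tend to infinity in the direction in which $\zeta(t)\to0$, along a sequence such that $\Phi^G_t(z)\to z$. We obtain $R(z,\zeta)=0$. All the elementary symmetric functions of the values at $\zeta$ of the branches of $\eta_i$ are thus zero, and so are these values. This proves the claim.

Therefore $\dim\mathcal N(z)\geq rj$, and \eqref{eqgoal} follows from \eqref{eqker}.
\end{proof}

\begin{remark}
The error is present on typical solutions. If $\Phi_\tau$ is ergodic, almost every sampled orbit accumulates at every point of $\supp\mu$. Then \eqref{eqdist} holds with $b(x,\tau)$ in place of $b(\tau)$ for almost every $x$. So, for $p<r$ and all but countably many $\tau$, we have $b(x,\tau)>0$ for $\mu$-almost every $x$.
\end{remark}

\begin{remark}
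If $\mu$ is a Sinai--Ruelle--Bowen measure, $\delta^u$ is the number of positive Lyapunov exponents, counted with multiplicity. Outside the exceptional periods, a convergent digital observer then needs strictly more outputs than there are positive exponents.
\end{remark}

\subsection{Generic systems}

Theorem~\ref{thchaos} says nothing about limit cycles or invariant tori. For generic vector fields, these are no easier to observe.

\begin{assumption}\label{hypgen}
We have $n\geq2$ and $d\geq2$. The field $F$ has degree $d$, and its coefficients on all the monomials of degree at most $d$ are algebraically independent over $\Q$.
\end{assumption}

This holds for Lebesgue-almost every $F$ of degree $d$. Let $k_0$ be the countable field generated by the coefficients. Under Assumption~\ref{hypgen}, R.~Jaoui \cite[Theorem~A and Section~1.1]{Ja2} proved that $\dot x=F(x)$ is strongly minimal and geometrically trivial. This means that the following holds for every differential field $k\supset k_0$ and all solutions in a differential field extension of $k$.
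\begin{itemize}
\item[(J1)] Each solution has transcendence degree $0$ or $n$ over $k$.
\item[(J2)] If $j\geq2$ solutions together have transcendence degree less than $nj$ over $k$, then two of them have transcendence degree less than $2n$.
\end{itemize}

\begin{theorem}\label{thgen}
Let Assumption~\ref{hypgen} hold. Then every nonconstant solution in $\X$ has rank at least $n$. Hence, if $\X$ contains a nonconstant limit solution, the conclusions of Theorem~\ref{thbias} hold for all $p<n$.
\end{theorem}

\begin{proof}
Fix a nonconstant solution $x$ and an integer $j$. By Theorem~\ref{thexp}, it suffices to check the two hypotheses of Lemma~\ref{lemforms}.

Suppose that $G$ has an irreducible invariant hypersurface. Its function field is a differential field, of transcendence degree $nj-1$ over $\C$, generated by $j$ solutions of $\dot x=F(x)$. Adjoining these solutions one by one and using (J1), we find that this degree is a multiple of $n$. This is impossible for $n\geq2$. So $G$ has no invariant hypersurface.

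Now let $x_u=x(\cdot+u)$, seen as a solution in the field of meromorphic functions on $\R$. It is not constant, so its transcendence degree over $k_0$ is $n$. Only countably many meromorphic functions are algebraic over the countable field $k_0(x)$, and the map $u\mapsto x_u$ is countable-to-one. We can thus choose $t$ such that none of $x_t,\dots,x_{(j-1)t}$ is algebraic over $k_0(x)$. By (J1) and translation in time, any two of $x,x_t,\dots,x_{(j-1)t}$ have transcendence degree $2n$ over $k_0$. By (J2), the $nj$ components of $\gamma(\cdot,t)$ are algebraically independent over $k_0$.

They therefore generate a differential field isomorphic to $k_0(z)$ with the derivation $G$. Its field of constants is $k_0$, because the zeros or the poles of a nonconstant rational first integral would form an invariant hypersurface. A differential field is linearly disjoint, over its own constants, from the constants of any extension \cite[Chapter~II]{Ko}. So the components of $\gamma(\cdot,t)$ are algebraically independent over $\C$, which means that $V=\C^N$.
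\end{proof}

\begin{remark}
The bound is sharp, since $\hat x_k=y_k$ is exact when the whole state is measured. The case $p=n-1$ also shows that, when some coordinates are measured, no other coordinate can be estimated without bias outside the exceptional periods. Indeed, the remaining ones could be supplied as additional inputs.
\end{remark}

\section{Examples}\label{secex}

\subsection{The Lorenz system}

Consider
\begin{equation}\label{lorenz}
\dot x_1=10(x_2-x_1),\qquad
\dot x_2=28x_1-x_2-x_1x_3,\qquad
\dot x_3=x_1x_2-\tfrac83x_3,
\end{equation}
and let $\X$ be the Lorenz attractor \cite{Tu}. Its physical measure $\mu$ has positive entropy \cite{APPV} and is mixing \cite{LMP}. For these parameters, $F$ has no invariant hypersurface \cite{LZ}. Theorem~\ref{thchaos} excludes one output, and the next result excludes two.

\begin{proposition}\label{proplor}
On the Lorenz attractor, the conclusions of Theorem~\ref{thbias} hold for $p\leq2$.
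\end{proposition}

\begin{proof}
Take a solution as in the proof of Theorem~\ref{thchaos}. We check the hypotheses of Lemma~\ref{lemforms} for every $j$, so that its rank is at least $3$.

The Zariski closure of $\supp\mu$ is irreducible and invariant, and has dimension at least $2$ by \eqref{eqgoal} with $j=1$. It is therefore $\C^3$. Since $\mu$ is mixing, (E4) applies to the trivial factor, and the proof of \eqref{eqrel} gives $\lambda=\mu^{\otimes j}$. Hence $V=\C^{3j}$.

Suppose that $GP=\chi P$ for polynomials $\chi$ and $P$, with $P$ nonconstant. Write $z=(z_0,z')$ and assume, after a permutation, that $P$ depends on $z_0$. Since $F$ is quadratic, $\chi$ is affine, say $\chi=\chi_0(z_0)+\chi_1(z')$ with $\chi_1$ linear. Write $G=F+G_1+G_2$, where $F$ acts on $z_0$, and $G_1,G_2$ are the linear and quadratic parts acting on $z'$. There is no constant part, because $F(0)=0$.

Let $P_0$ be the nonzero homogeneous part of $P$ of lowest degree in $z'$. Then $(F-\chi_0)P_0=-G_1P_0$. So the coefficients of $P_0$, as a polynomial in $z'$, span a nonzero finite-dimensional subspace of $\C[z_0]$ that is stable under $F-\chi_0$. An eigenvector $Q$ satisfies $FQ=(\chi_0+c)Q$ for some $c\in\C$. Since $F$ has no invariant hypersurface, $Q$ is constant, and then so is $\chi_0$.

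Now $FP=(\chi_0+\chi_1-G_1-G_2)P$, and the operator on the right acts only on $z'$. The coefficients of $P$ thus span a finite-dimensional subspace of $\C[z_0]$ that is stable under $F$ and contains a nonconstant polynomial. Taking an eigenvector modulo constants, we find a nonconstant $Q$ with $FQ=cQ+c'$. Evaluation at the origin gives $c'=-cQ(0)$, so $Q-Q(0)$ defines an invariant hypersurface of $F$. This is a contradiction.
\end{proof}

For the output $y=(x_1,x_3)$, the obstruction has nothing to do with a lack of observability.
\begin{itemize}
\item With continuous measurements, the polynomial observer $\dot{\hat x}_2=28x_1-x_1x_3-\hat x_2$ converges exponentially.
\item If the plant is replaced by its Euler model, the Euler version of this observer converges for $0<\tau<2$.
\item For the true sampled plant and small $\tau$, two consecutive outputs determine the state on a ball containing $\X$, because $x_2=x_1+\dot x_1/10$. After a cutoff of $F$, the results of \cite{BAS} give a convergent observer with $\phi$ linear and $\psi$ continuous.
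\item For every $q$, a backward difference formula for $\dot x_1$ gives an arithmetic observer with asymptotic error $O(\tau^q)$.
\end{itemize}
By Proposition~\ref{proplor}, outside countably many periods, the continuous map $\psi$ cannot be replaced by a definable map, nor by a definable recursion of any order. Also, no single arithmetic observer has an error smaller than every power of $\tau$.

\subsection{The van der Pol oscillator}

The proof of Theorem~\ref{thgen} only uses $n\geq2$, (J1) and (J2). These properties also hold for
\[
\dot x_1=x_2,\qquad\dot x_2=(1-x_1^2)x_2-x_1 .
\]
Indeed, the only complex equilibrium is the origin, its eigenvalues $e^{\pm i\pi/3}$ are linearly independent over $\Q$, and there is no invariant algebraic curve \cite{Od}. By \cite[Theorem~D]{Ja2}, a nonresonant isolated equilibrium of a planar field that lies on no invariant algebraic curve gives (J1) for the solutions that are generic over $\C$, provided that the field has finitely many zeros. Here every nonzero solution is generic, again because there is no invariant curve. Finally, (J1) implies (J2) for autonomous systems with $n\geq2$, by a theorem of E.~Hrushovski and \v Z.~Sokolovi\'c \cite[Fact~1.4.3]{Ja2}. The conclusions of Theorem~\ref{thbias} therefore hold on the limit cycle for $p=1$.

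\subsection{An exact observer for the Duffing oscillator}\label{secduf}

Some hypothesis beyond nonlinearity is necessary. Consider
\begin{equation}\label{duffing}
\dot x_1=x_2,\qquad\dot x_2=-x_1^3,\qquad y_k=x_1(k\tau),
\end{equation}
on $\X=\{x_1^4+2x_2^2\leq a_0^4\}$, with $a_0>0$. The solutions are $x_1(t)=a\cn(at+\theta)$ with $0\leq a\leq a_0$, where the Jacobi functions have modulus $1/\sqrt2$ and quarter period $\mathbf K\approx1.854$. The map $\Phi_\tau$ is not algebraic, since its fixed points in $\R^2$ include infinitely many isolated closed curves.

\begin{proposition}
There is an arithmetic observer of order $5$ for \eqref{duffing} such that $\hat x_k=x(k\tau)$ for all $k\geq5$, all $\xi_0$, all $x(0)\in\X$ and all $\tau\in(0,1/a_0)$.
\end{proposition}

\begin{proof}
The observer stores $y_{k-5},\dots,y_{k-1}$ and receives $y_k$. Assume that $a>0$, and set
\[
\alpha=\frac{2\cn(a\tau)}{\dn^2(a\tau)}>0,\qquad
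\beta=\frac{\sn^2(a\tau)}{2a^2\dn^2(a\tau)}>0 .
\]
The addition formula for $\cn$ reads
\begin{equation}\label{eqadd}
(1+\beta y_i^2)\,y_{i\pm1}=\frac\alpha2\,y_i\pm\sqrt{2\beta}\;x_2(i\tau).
\end{equation}
Adding the two identities gives a classical exact difference scheme (see \cite{Po}),
\[
\alpha y_i-\beta y_i^2(y_{i+1}+y_{i-1})=y_{i+1}+y_{i-1}.
\]
For $i=k-4,\dots,k-1$, these are four linear equations in $(\alpha,\beta)$ with known coefficients. The $i$-th row equals $y_i\big(1,\,-\alpha y_i^2/(1+\beta y_i^2)\big)$. Two rows are independent as soon as the corresponding $y_i^2$ are nonzero and distinct. The four phases lie in an interval of length $3a\tau<2\mathbf K$. On such an interval, $\cn^2$ vanishes at most once and takes each value at most twice. So the system has rank two and determines $(\alpha,\beta)$. Then \eqref{eqadd} gives
\[
x_2(k\tau)=\frac{\alpha y_k/2-(1+\beta y_k^2)\,y_{k-1}}{\sqrt{2\beta}} .
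\]
The observer returns $y_k$ and this value whenever the linear system has a unique solution with $\beta>0$. Otherwise it returns $0$, which is correct when $a=0$.
\end{proof}

The transcendental quantities $\alpha$ and $\beta$ are constant along each solution, so the observer can read them from the data and never has to compute them. A rank larger than $p$ rules out every device of this kind.

\section{Conclusion}

The persistent error that comes with discretization cannot, in general, be removed by a better design. For polynomial systems and all but countably many sampling periods, a convergent digital observer needs at least two outputs if the flow has positive entropy. It needs as many outputs as states for the Lorenz attractor, and for generic nonlinear systems of dimension at least two with a nonstationary limit solution. When the Luenberger observers of \cite{BAS} exist for such plants with fewer outputs, they can be approximated by digital observers but not realized by them.

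These results concern time-invariant recursions of finite order. They do not cover algorithms whose memory or formula grows with time, nor observers that evaluate trigonometric or other special functions of the data. The proofs do not locate the exceptional periods, and they give no explicit values for $c$ and $q$.

\end{document}
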